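\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,bm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PH}{\mathrm{PH}}
\newcommand{\MPH}{\mathrm{MPH}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title[Short proofs for fractional phase--type distributions]{Short proofs for multivariate fractional phase--type distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Albrecher, Bladt and Bladt showed that a non--negative linear combination of the components of a multivariate fractional phase--type vector is fractional phase--type, apart from a possible atom at zero. We obtain this theorem, with its explicit parameters, from a single matrix identity. The argument needs neither a block inversion nor the corresponding result for ordinary phase--type distributions. We also reduce their three denseness statements, in each of which the fractional order or the marginal powers may vary, to the convergence of one scalar random variable to $1$.
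\end{abstract}
\maketitle

\section{Introduction}

A joint model for several risks is most useful when it can approximate any distribution and still gives an explicit law for a weighted sum of the risks. For light tails, the class $\MPH^*$ of Kulkarni \cite{Kul} has both properties. Its members are the vectors of rewards that a finite Markov jump process collects before absorption. Building on their univariate work \cite{MML}, Albrecher, Bladt and Bladt \cite{ABB} replaced the exponential holding times by Mittag-Leffler ones of order $\alpha\in(0,1]$. The resulting class $\MPH^*_\alpha$ admits heavy and dependent tails. They proved three theorems about it: denseness, a product representation, and the distribution of non--negative projections \cite[Theorems 3.6--3.8]{ABB}. The last of these has the longest proof and is our main concern.

The difficulty with projections comes from the states in which no reward is earned. In \cite{ABB} these are removed by computing all four blocks of an inverse matrix and recombining them with the initial and exit vectors. One can instead substitute $u^\alpha$ for the Laplace argument $u$ in the known result for $\alpha=1$ \cite[p.~441]{BN}, as is done for a related class in \cite[Theorem 4]{GMML}. The work then lies in that result. Its sample path proof, see \cite[Section 2.3]{HSB}, passes to the embedded chain, sums over the excursions through unrewarded states, rescales the holding times, and returns to an intensity matrix by merging repeated visits to a state.

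For denseness, \cite{ABB} identifies a feed--forward subclass with distributions from \cite{GMML} and refers to a proof given there. This presupposes denseness for $\alpha=1$, which \cite[Remark 7]{GMML} takes from a theorem on Markovian arrival processes \cite{AK}. For $\alpha=1$ there are also direct arguments, see \cite{ALSS,LL}. A short one is due to Bladt \cite[Section 3]{Bla}, who expresses the distribution function of an infinite Erlang mixture through Poisson variables and then truncates the mixture.

In this note we prove all three theorems of \cite{ABB}, in full generality, from the definition of the class. For projections we consider one minus the Laplace transform. This replaces the exit vector by a vector that vanishes on the unrewarded states, and the theorem then follows from the identity \eqref{eq:key}, which is checked by one block multiplication. The case $\alpha=1$ is proved along with the others. For denseness we place the target values in the reward matrix, so that the error in each coordinate is a random factor that does not depend on the target. The product representation already has a short proof in \cite{ABB}; we include it for completeness and claim no improvement there.

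The tools themselves are classical. The reduced matrix in the projection theorem is a rescaled Schur complement, familiar from censored Markov chains \cite{Mey}. Identities like \eqref{eq:key} are known as intertwining relations, cf.\ \cite{RP}, and Peralta \cite[Lemma 3.4]{Per} uses one to compare resolvents in a different problem on matrix--exponential distributions. Approximating a constant by many short stages is Erlang's device, which underlies the usual denseness proof for phase--type distributions \cite[Section III.4]{Asm}.

Section \ref{sec:back} fixes notation and states the standard facts that we use. Section \ref{sec:main} contains the proofs, Section \ref{sec:ex} gives two examples, and Section \ref{sec:concl} concludes.

\section{Background}\label{sec:back}

We write $\bm e$ for a column vector of ones and $\bm\Delta(\bm v)$ for the diagonal matrix with diagonal $\bm v$. Inequalities, and powers of vectors, are understood entrywise.

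\subsection{Phase--type distributions (PH)}
Let $\bm T=(t_{ij})$ be a $p\times p$ matrix with non--negative off--diagonal entries and $\bm t=-\bm T\bm e\ge\bm 0$. It defines a Markov jump process on $\{1,\dots,p\}$ which moves from $i$ to $j\ne i$ at rate $t_{ij}$ and is absorbed from $i$ at rate $t_i$. Absorption is certain from every state if and only if $\bm T$ is invertible \cite[Lemma 2.2.1]{Neu}. In that case we call $\bm T$ a \emph{sub--intensity matrix}, and the absorption time is phase--type distributed. The entries of $(-\bm T)^{-1}$ are then expected occupation times, so $(-\bm T)^{-1}\ge\bm 0$.

Additional killing can only hasten absorption. Hence, if $\bm T$ is a sub--intensity matrix, so are its principal submatrices and the matrices $\bm T-\bm\Delta(\bm v)$ with $\bm v\ge\bm 0$.

\subsection{Fractional phase--type distributions (PH$_\alpha$)}
For $0<\alpha\le1$ and $\lambda>0$, the Mittag-Leffler distribution $\ML(\alpha,\lambda)$ is the absolutely continuous law on $(0,\infty)$ with Laplace transform $\lambda/(\lambda+u^\alpha)$, see \cite{Pil}. Given a sub--intensity matrix $\bm T$ and a row vector $\bm\pi\ge\bm 0$ with $\bm\pi\bm e\le1$, we denote by $\PH_\alpha(\bm\pi,\bm T)$ the measure of mass $\bm\pi\bm e$ with Laplace transform
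\[
\bm\pi(u^\alpha\bm I-\bm T)^{-1}\bm t,\qquad u\ge0 ,
\]
cf.\ \cite{MML}. Its existence and absolute continuity are verified in Section \ref{sec:constr}.

\section{Multivariate fractional phase--type distributions}\label{sec:main}

\subsection{The construction}\label{sec:constr}
Fix $\alpha\in(0,1]$, a probability row vector $\bm\pi$, a $p\times p$ sub--intensity matrix $\bm T$ and a non--negative $p\times n$ matrix $\bm R=(r_{ik})$. Put $\lambda_i=-t_{ii}>0$. Let $\{X_t\}$ start according to $\bm\pi$ and have the same embedded chain as the Markov process above. Given that chain, its holding times are independent, with law $\ML(\alpha,\lambda_i)$ in state $i$. If $\tau$ is the absorption time, then $\MPH^*_\alpha(\bm\pi,\bm T,\bm R)$ is the law of the vector $\bm Y$ with components
\[
Y_k=\int_0^\tau r_{X_t,k}\,dt,\qquad k=1,\dots,n .
\]

We recall the first--step argument of \cite{ABB}. For $\bm\theta\ge\bm 0$, put $\bm v=(\bm R\bm\theta)^\alpha$ and $h_i=\E(e^{-\inner{\bm Y}{\bm\theta}}\mid X_0=i)$. A sojourn in $i$ contributes $(\bm R\bm\theta)_i$ times its length to $\inner{\bm Y}{\bm\theta}$, so
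\[
h_i=\frac{\lambda_i}{\lambda_i+v_i}\Big(\frac{t_i}{\lambda_i}+\sum_{j\ne i}\frac{t_{ij}}{\lambda_i}h_j\Big).
\]
This says that $(\bm\Delta(\bm v)-\bm T)\bm h=\bm t$, and therefore
\begin{equation}\label{eq:LT}
\E\, e^{-\inner{\bm Y}{\bm\theta}}=\bm\pi(\bm\Delta(\bm v)-\bm T)^{-1}\bm t,\qquad \bm v=(\bm R\bm\theta)^\alpha .
\end{equation}
Because $(\bm\Delta(\bm v)-\bm T)\bm e=\bm t+\bm v$, we also have the purely algebraic identity
\begin{equation}\label{eq:compl}
(\bm\Delta(\bm v)-\bm T)^{-1}\bm t=\bm e-(\bm\Delta(\bm v)-\bm T)^{-1}\bm v .
\end{equation}

Taking $n=1$ and $\bm R=\bm e$ in \eqref{eq:LT} shows that $\tau\sim\PH_\alpha(\bm\pi,\bm T)$. Given the embedded chain, $\tau$ is a finite non--empty sum of independent Mittag-Leffler variables, so this law is absolutely continuous. An initial vector of mass less than one only multiplies such a law by a constant.

\subsection{Denseness properties}
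For $\bm\nu\in(0,\infty)^n$, let $\MPH_\alpha^{*1/\bm\nu}$ be the class of laws of $(Y_1^{1/\nu_1},\dots,Y_n^{1/\nu_n})$, where $\bm Y\sim\MPH^*_\alpha(\bm\pi,\bm T,\bm R)$ and $p,\bm\pi,\bm T,\bm R$ are arbitrary.

\begin{theorem}[{\cite[Theorem 3.6]{ABB}}]\label{thm:dense}
Each of the following families is weakly dense in the set of distributions on $[0,\infty)^n$:
\begin{enumerate}[(i)]
\item the union of the classes $\MPH^*_\alpha$ over $\alpha\in(0,1)$;
\item for fixed $\alpha\in(0,1]$, the union of the classes $\MPH_\alpha^{*1/\bm\nu}$ over $\bm\nu$;
\item for fixed $\bm\beta\in(0,\infty)^n$, the union of the classes $\MPH_\alpha^{*1/\bm\nu}$ over $\alpha\in(0,1)$, where $\bm\nu$ is determined by $\alpha/\nu_k=\beta_k$ for all $k$. The same holds if $\bm\nu$ is determined by $\alpha\nu_k=\beta_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
By truncating and rounding up to a fine grid, it suffices to approximate a random vector $\bm A$ with finitely many values, all in $(0,\infty)^n$. For each value $\bm a$, take a line of $nm$ states with $\ML(\alpha,m)$ holding times. With probability $\Prob(\bm A=\bm a)$ the process runs through this line and is then absorbed. In the $k$th group of $m$ states, let component $k$ earn at rate $a_k^{\nu_k}$, while the others earn nothing. Then
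\begin{equation}\label{eq:approx}
Y_k^{1/\nu_k}=A_k\,Z_k^{1/\nu_k},\qquad \E\, e^{-uZ_k}=(1+u^\alpha/m)^{-m},
\end{equation}
where $Z_k>0$ is the time spent in the $k$th group. By Slutsky's lemma, we only need $Z_k^{1/\nu_k}\to1$ in probability.

For (ii), take $m=1$ and let every $\nu_k\to\infty$. For (i) and (iii), let $m\to\infty$ and $\alpha\to1$ together. The transform in \eqref{eq:approx} tends to $e^{-u}$, so $Z_k\to1$ in probability. The exponent $1/\nu_k$ equals $1$, $\beta_k/\alpha$ or $\alpha/\beta_k$ and thus stays bounded, which gives the claim.
\end{proof}

\begin{remark}\label{rem:tail}
The variables $\bm A,Z_1,\dots,Z_n$ are independent, so the approximating vectors have joint densities. If $\alpha<1$, then $1-\E e^{-uZ_k}\sim u^\alpha$ as $u\downarrow0$, which by Karamata's Tauberian theorem \cite[Corollary 8.1.7]{BGT} is equivalent to $\Prob(Z_k>x)\sim x^{-\alpha}/\Gamma(1-\alpha)$ as $x\to\infty$. The $k$th marginal in \eqref{eq:approx} therefore has tail index $\alpha\nu_k$. In \cite{ABB} the index is written as $\alpha/\nu_k$, which is why (iii) covers both constraints.
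\end{remark}

\subsection{The product representation}
The argument here is that of \cite{ABB}.

\begin{theorem}[{\cite[Theorem 3.7]{ABB}}]\label{thm:prod}
Let $\bm Y\sim\MPH^*_\alpha(\bm\pi,\bm T,\bm R)$. Let $\bm W\sim\MPH^*_1(\bm\pi,\bm T,\bm I)$ and $S_1,\dots,S_p$ be independent, where $\E e^{-uS_i}=e^{-u^\alpha}$. Then
\[
\bm Y\stackrel{d}{=}\bm R^\top\big(W_1^{1/\alpha}S_1,\dots,W_p^{1/\alpha}S_p\big)^\top .
\]
\end{theorem}

\begin{proof}
Given $\bm W$, the right side has Laplace transform $e^{-\inner{\bm W}{\bm v}}$ at $\bm\theta$, where $\bm v=(\bm R\bm\theta)^\alpha$. By \eqref{eq:LT} applied to $\bm W$, this has expectation $\bm\pi(\bm\Delta(\bm v)-\bm T)^{-1}\bm t$, which is the transform of $\bm Y$.
\end{proof}

\begin{remark}
Theorem \ref{thm:dense}(i) is false for any single $\alpha<1$. Indeed, $L(u)=\E e^{-uY_1}$ has the form $\E e^{-u^\alpha V}$ with $V=\sum_i r_{i1}^\alpha W_i$, so $L(2)\ge L(1)^{2^\alpha}$ by Jensen's inequality. This inequality survives weak limits and fails for the constant $1$. For the single value $\alpha=1$, the proof of Theorem \ref{thm:dense}(i) applies unchanged.
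\end{remark}

\subsection{Distribution of projections}
Let $\bm Y\sim\MPH^*_\alpha(\bm\pi,\bm T,\bm R)$ and let $\bm w\ge\bm 0$ be non--zero. Let $E_+$ be the set of states with $(\bm R\bm w)_i>0$ and $E_0$ the set of those with $(\bm R\bm w)_i=0$. We list $E_+$ first and use the subscripts $+$ and $0$ for the corresponding blocks. Terms involving an empty block are zero. If $E_+$ is empty, then $\inner{\bm Y}{\bm w}=0$ and the theorem below is trivial, so assume that it is not. Put
\[
\bm D=\bm\Delta((\bm R\bm w)^\alpha)=\begin{pmatrix}\bm D_+&\bm 0\\ \bm 0&\bm 0\end{pmatrix},\qquad
\bm B=(-\bm T_{00})^{-1}\bm T_{0+},\qquad
\bm H=\begin{pmatrix}\bm I\\ \bm B\end{pmatrix},
\]
and
\[
\bm\pi_w=\bm\pi\bm H,\qquad
\bm T_w=\bm D_+^{-1}(\bm T_{++}+\bm T_{+0}\bm B),\qquad
\bm t_w=-\bm T_w\bm e .
\]

For every $s\ge0$ we have
\begin{equation}\label{eq:key}
(s\bm D-\bm T)\,\bm H=\begin{pmatrix}\bm D_+\\ \bm 0\end{pmatrix}(s\bm I-\bm T_w),
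\end{equation}
since the upper block is the definition of $\bm T_w$ and the lower block is the definition of $\bm B$. Both factors on the left are injective, so $s\bm I-\bm T_w$ is invertible. Applying \eqref{eq:key} to the vector $(s\bm I-\bm T_w)^{-1}\bm e$ produces $\bm D\bm e$ on the right, whence
\[
\bm H(s\bm I-\bm T_w)^{-1}\bm e=(s\bm D-\bm T)^{-1}\bm D\bm e .
\]
Now take $\bm\theta=u\bm w$ in \eqref{eq:LT} and put $s=u^\alpha$, so that $\bm v=s\bm D\bm e$. Using \eqref{eq:compl} first for $\bm T$ and then for $\bm T_w$, we get
\begin{equation}\label{eq:proj}
\begin{aligned}
\E\, e^{-u\inner{\bm Y}{\bm w}}
&=1-s\,\bm\pi(s\bm D-\bm T)^{-1}\bm D\bm e\\
&=1-s\,\bm\pi_w(s\bm I-\bm T_w)^{-1}\bm e\\
&=1-\bm\pi_w\bm e+\bm\pi_w(u^\alpha\bm I-\bm T_w)^{-1}\bm t_w .
\end{aligned}
\end{equation}

It remains to check that $(\bm\pi_w,\bm T_w)$ are admissible parameters. The lower block of $\bm T\bm e\le\bm 0$ reads $\bm T_{0+}\bm e\le-\bm T_{00}\bm e$. As $(-\bm T_{00})^{-1}\ge\bm 0$, we have $\bm B\ge\bm 0$ and $\bm B\bm e\le\bm e$. Hence $\bm\pi_w\ge\bm 0$ and $\bm\pi_w\bm e\le1$, the off--diagonal entries of $\bm T_w$ are non--negative, and
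\[
\bm D_+\bm T_w\bm e\le\bm T_{++}\bm e+\bm T_{+0}\bm e\le\bm 0 .
\]
Being invertible (the case $s=0$ above), $\bm T_w$ is a sub--intensity matrix. By uniqueness of Laplace transforms, \eqref{eq:proj} now gives the projection theorem.

\begin{theorem}[{\cite[Theorem 3.8]{ABB}}]\label{thm:proj}
Let $0<\alpha\le1$, let $\bm Y\sim\MPH^*_\alpha(\bm\pi,\bm T,\bm R)$, and let $\bm w\ge\bm 0$ be non--zero. The law of $\inner{\bm Y}{\bm w}$ is the sum of an atom of size $1-\bm\pi_w\bm e$ at zero and the absolutely continuous measure $\PH_\alpha(\bm\pi_w,\bm T_w)$, where
\begin{align*}
\bm\pi_w&=\bm\pi_++\bm\pi_0(-\bm T_{00})^{-1}\bm T_{0+},\\
\bm T_w&=\bm\Delta\big((\bm R\bm w)_+^\alpha\big)^{-1}\big(\bm T_{++}+\bm T_{+0}(-\bm T_{00})^{-1}\bm T_{0+}\big).
\end{align*}
\end{theorem}

Choosing a coordinate vector for $\bm w$ gives the marginal distributions, which is \cite[Corollary 3.9]{ABB}.

\begin{remark}
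The entry $(i,j)$ of $\bm H$ is the probability that the process started in $i$ reaches $E_+$ and does so first in $j$. This explains the choice of $\bm H$, but is not used in the proof.
\end{remark}

\section{Two examples}\label{sec:ex}

\subsection{Two states with returns}
Let $a,b\in[0,1]$ with $ab<1$, let $r>0$, and suppose that
\[
\bm T=\begin{pmatrix}-\lambda_1&a\lambda_1\\ b\lambda_2&-\lambda_2\end{pmatrix},\qquad
\bm R\bm w=\begin{pmatrix}r\\0\end{pmatrix}.
\]
Then $\bm B=b$, $\bm\pi_w=\pi_1+b\pi_2$ and $\bm T_w=-(1-ab)\lambda_1r^{-\alpha}$. So $\inner{\bm Y}{\bm w}$ vanishes with probability $(1-b)\pi_2$, and otherwise has law $\ML(\alpha,(1-ab)\lambda_1r^{-\alpha})$. Once state $1$ is reached, the number of visits to it is geometric. We thus recover the known fact that a geometric sum of i.i.d.\ Mittag-Leffler variables is Mittag-Leffler. A sample path proof of Theorem \ref{thm:proj} uses this fact to merge repeated visits, whereas here it is a consequence.

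\subsection{Approximation with tail dependence}
In the proof of Theorem \ref{thm:dense}, one may use a single group of $m$ states per line, in which every component $k$ earns at rate $a_k^{\nu_k}$. Then \eqref{eq:approx} holds with $Z_1=\dots=Z_n$, and the rest of the proof is unchanged. For $\alpha<1$, the tail asymptotics in Remark \ref{rem:tail} give
\[
\lim_{x\to\infty}\Prob(Y_1>x,\dots,Y_n>x\mid Y_j>x)
=\frac{\E\min_kA_k^{\alpha\nu_k}}{\E A_j^{\alpha\nu_j}}>0,\qquad j=1,\dots,n .
\]
For $n\ge2$ and $\alpha<1$, the approximating vectors can therefore also be chosen tail dependent, although these particular ones have no joint density.

\section{Conclusion}\label{sec:concl}

The projection theorem for $\MPH^*_\alpha$ rests on the identity \eqref{eq:key}, whose two block rows are the definitions of the matrices involved. That identity yields both the Laplace transform of the projection and the invertibility of its sub--intensity matrix. The denseness theorem rests on the factorization \eqref{eq:approx}, in which the rewards carry the target distribution and the holding times contribute a factor close to one. Neither argument assumes the corresponding theorem for Kulkarni's class, and both contain it as the case $\alpha=1$.

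\end{document}
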